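# Sharp Hölder continuity of compact convex Pareto problems in ℝⁿ under almost every linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Pareto minimization of $m$ continuous convex functions over a compact convex subset of $\mathbb R^n$, without strong convexity or smoothness. Put $q=\min\{m,n\}$. For almost every linear perturbation, the problem has the strong domination property of Hu and Xue of every order $\beta>q+1$, and the solution mapping is Hölder continuous at that perturbation of every order $\gamma<1/q$. The perturbations at which such an order $\gamma$ fails form a set of Hausdorff dimension at most $mn-1+q\gamma$. For $q\ge2$, a single problem attains this bound for all these $\gamma$ and fails the critical orders $q+1$ and $1/q$ for almost every small perturbation. The positive results hold with $q=m$ for every closed, convex, pointed cone with nonempty interior. A version with larger orders $\beta$ holds for polynomially approximable compact convex sets in Banach spaces.

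**MSC:** 90C29; 90C31; 49K40; 52A20

**Keywords:** vector optimization problem; solution mapping; strong domination property; Hölder continuity; Hausdorff dimension

## 1 Introduction

Quantitative stability of the solutions of an optimization problem is usually derived from a growth condition. This was developed for scalar problems by Bonnans and Shapiro [1] and for vector problems by Bednarczuk [2]. Li and Li [3] obtained Hölder continuity of solution mappings from strong convexity. Hu and Xue [4] found that assumption too restrictive and replaced it by a *strong domination property*, whose order determines the Hölder exponent. Recent work on error bounds and upper Hölder estimates includes [5, 6]. It is natural to ask how often a problem that is merely convex has the strong domination property, and of what order.

For one objective the answer is known. By Alexandrov's theorem, almost every linear perturbation of a convex problem on a compact subset of $\mathbb R^n$ has quadratic growth; see [7], and [8] for semi-algebraic problems. For several objectives, there are qualitative results on generic well-posedness [9] and on stability under linear perturbations [10]. The difficulty in making them quantitative is that the solution set is usually a continuum, and the estimate must hold at all of its points at once.

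The closest earlier result is geometric. Ewald, Larman and Rogers [11] and Zalgaller [12] proved that almost every projection of a convex body is one-to-one over the boundary of its image; see [13, Section 2.3]. Their theorems give no rate. Hölder regularity of shadow boundaries is known under smoothness and uniform convexity assumptions [14].

In this paper we answer the question for continuous convex Pareto problems with $m$ objectives on compact convex subsets of $\mathbb R^n$. Let $q=\min\{m,n\}\ge2$.

- Strong domination of order $\beta$ holds for almost every linear perturbation of every such problem if and only if $\beta>q+1$.
- The corresponding statement for upper Hölder continuity of order $\gamma$ holds if and only if $\gamma<1/q$.
- For $0<\gamma<1/q$, the largest possible Hausdorff dimension of the exceptional set is exactly $mn-1+q\gamma$.

Thus the critical order, which is attained for one objective, is lost for $q\ge2$. The positive results rest on an integral estimate derived from the cap covering method of [11]. The failure at the critical order comes from a construction that places very flat cones on one another at many scales.

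Section 2 contains the definitions and auxiliary results. Section 3 proves the positive results, including versions for general ordering cones and for certain compact sets in Banach spaces. Section 4 proves sharpness.

## 2 Preliminaries

Let $X$ be a Banach space. Euclidean norms are written $|\cdot|$, and $\mathbb B$ denotes a closed unit ball. Let $C\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. We write $z\le z'$ if $z'-z\in C$. Fix $k$ with $k+\mathbb B\subset C$, so that
$$-|z|k\le z\le |z|k\qquad(z\in\mathbb R^m).$$
For $C=\mathbb R^m_+$ we take $k=(1,\dots,1)$. Let $C^*$ be the dual cone, and put
$$\Delta:=\{\lambda\in C^*:\langle\lambda,k\rangle=1\},\qquad \Delta^\circ:=\Delta\cap\operatorname{int}C^*.$$

We consider the problem
$$(\mathrm{VOP})\qquad C\text{-}\min f(x)\quad\text{subject to }x\in\Phi,$$
where $\Phi\subset X$ is always nonempty and compact and $f:\Phi\to\mathbb R^m$ is always continuous. The problem is *convex* if $\Phi$ is convex and $f((1-t)x+tx')\le(1-t)f(x)+tf(x')$ for $x,x'\in\Phi$ and $t\in[0,1]$.

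A point $x\in\Phi$ belongs to the solution set $S(f)$ if no $x'\in\Phi$ satisfies $f(x)-f(x')\in C\setminus\{0\}$. The weak solution set $WS(f)$ is defined with $\operatorname{int}C$ in place of $C\setminus\{0\}$. We use two standard facts [15].

- For each $x\in\Phi$ there is $x_0\in S(f)$ with $f(x_0)\le f(x)$.
- In a convex problem, every weak solution minimizes $\langle\lambda,f\rangle$ for some $\lambda\in\Delta$. Every minimizer with $\lambda\in\Delta^\circ$ belongs to $S(f)$.

The perturbed problem $(\mathrm{VOP}_T)$ has objective $f+T$, where $T$ belongs to the space $\mathcal L(X,\mathbb R^m)$ of bounded linear operators. We write $e(A,B):=\sup_{a\in A}d(a,B)$ and $H(A,B):=\max\{e(A,B),e(B,A)\}$. Hausdorff dimension is denoted by $\dim$. Constants denoted by $K$ may change from line to line.

**Definition 2.1** ([4]) (i) The mapping $S$ is *upper Hölder of order* $\gamma>0$ at $T$ if $e(S(f+T'),S(f+T))\le K\|T'-T\|^\gamma$ for all $T'$ near $T$. The same terminology applies to $WS$.

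(ii) The *strong global domination property* (SGDP) of order $\beta>0$ holds on $S(f)$, respectively $WS(f)$, if there is $l>0$ such that for each $x\in\Phi$ some $x_0\in S(f)$, respectively $x_0\in WS(f)$, satisfies
$$f(x)-f(x_0)+l\|x-x_0\|^\beta\mathbb B\subset C.\tag{2.1}$$

**Example 2.1** Let $\Phi=[-\frac12,\frac12]$ and $f(x)=\exp(-1/|x|)k$, with $f(0)=0$. This problem is convex and $S(f)=WS(f)=\{0\}$, but SGDP fails for every order. Some perturbations must therefore be excluded.

We shall prove a property stronger than SGDP. For $z\in f(\Phi)+C$, define its *section* and its *depth* by
$$\Phi_f(z):=\{x\in\Phi:f(x)\le z\},\qquad \operatorname{dep}_f(z):=\max\{t\ge0:\Phi_f(z-tk)\ne\emptyset\}.$$
With $\sup\emptyset=0$, put
$$D_f(h,R):=\sup\{\operatorname{diam}\Phi_f(z):z\in f(\Phi)+C,\ |z|\le R,\ \operatorname{dep}_f(z)\le h\}.$$
For $\ell\in X^*$, define $D_f^\ell(h,R)$ in the same way using $\operatorname{diam}\ell(\Phi_f(z))$.

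The inequality $\operatorname{dep}_f(z)\le h$ says that $f(\Phi)$ misses the open set $z-hk-\operatorname{int}C$. By compactness, the above suprema are therefore attained whenever they are positive, and $D_{f+T}$ and $D^\ell_{f+T}$ are upper semicontinuous in $T$.

**Definition 2.2** The objective $f$ has *thin sections of order* $\beta$ if for each $R>0$ there is $K$ such that $D_f(h,R)\le Kh^{1/\beta}$ for all $h\ge0$.

**Proposition 2.1** *Suppose that SGDP of order $\beta>1$ holds on $WS(f)$ with constant $l$. If $g-f$ is $\varepsilon$-Lipschitz on $\Phi$, then*
$$e(WS(g),WS(f))\le(\varepsilon/l)^{1/(\beta-1)}.$$

*Proof* Let $x\in WS(g)$ and choose $x_0$ as in (2.1). If $\varepsilon\|x-x_0\|<l\|x-x_0\|^\beta$, then $g(x)-g(x_0)\in\operatorname{int}C$, which is impossible. □

**Proposition 2.2** *Suppose that $f$ has thin sections of order $\beta>1$. Then there is $K$ such that the following hold for $0<\varepsilon\le1$.*

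(i) *$S(f)=WS(f)$, and SGDP of order $\beta$ holds on this set.*

(ii) *If $g-f$ is $\varepsilon$-Lipschitz on $\Phi$, then $H(S(g),S(f))$ and $H(WS(g),S(f))$ are at most $K\varepsilon^{1/(\beta-1)}$.*

(iii) *Let $g$ be continuous on a compact set $\Psi\subset X$. If the graphs of $f$ and $g$ are within Hausdorff distance $\varepsilon$ for the norm $\max\{\|x\|,|z|\}$, then the same two distances are at most $K\varepsilon^{1/\beta}$.*

*Proof* All vectors $z$ used below lie in a fixed ball, so a single constant $K_0$ from Definition 2.2 suffices.

(i) Given $x\in\Phi$, put $h=\operatorname{dep}_f(f(x))$ and choose $x_0\in S(f)$ with $f(x_0)\le f(x)-hk$. Both points belong to $\Phi_f(f(x))$. Hence
$$\|x-x_0\|\le K_0h^{1/\beta},\qquad f(x)-f(x_0)+h\mathbb B\subset C.\tag{2.2}$$
This gives (2.1). If $x\in WS(f)$, then $h=0$ and $x=x_0$.

For (ii) and (iii), it suffices to bound $e(WS(g),S(f))$ and $e(S(f),S(g))$. If $x_0\in WS(f)$, then $f(x_0)+hk$ has depth $h$. Thus, for $h\ge0$ in a fixed bounded interval,
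$$f(x)\le f(x_0)+hk\quad\Longrightarrow\quad\|x-x_0\|\le K_0h^{1/\beta}.\tag{2.3}$$

(ii) Proposition 2.1 bounds the first excess. Given $x_0\in S(f)$, choose $x\in S(g)$ with $g(x)\le g(x_0)$. Then (2.3) applies with $h=\varepsilon\|x-x_0\|$ and bounds the second excess.

(iii) Call $x\in\Phi$ and $x'\in\Psi$ *partners* if $\|x-x'\|\le\varepsilon$ and $|f(x)-g(x')|\le\varepsilon$. Let $x'\in WS(g)$ have partner $x$. Take $h$ and $x_0$ as in (i), and a partner $x_0'$ of $x_0$. Then $g(x_0')\le g(x')-(h-2\varepsilon)k$, so $h\le2\varepsilon$. By (2.2),
$$\|x'-x_0\|\le\varepsilon+K_0(2\varepsilon)^{1/\beta}.$$
Conversely, let $x_0\in S(f)$ have partner $x_0'$. Choose $x'\in S(g)$ with $g(x')\le g(x_0')$, and a partner $x$ of $x'$. Then $f(x)\le f(x_0)+2\varepsilon k$, and (2.3) gives the same bound. □

Part (iii) covers simultaneous perturbations of the objective and the feasible set, which are the subject of [4]. The perturbed problem need not be convex.

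The next lemma is a form of the cap covering theorem of Ewald, Larman and Rogers [11]. We include the standard proof by Macbeath regions.

**Lemma 2.1** *Let $L\subset R\mathbb B\subset\mathbb R^N$ be nonempty, compact and convex, and let $h>0$. Let $L(h)$ consist of those $p\in L$ for which $\langle w,p\rangle\le\min_L\langle w,\cdot\rangle+h$ for some unit vector $w$. There are finitely many origin-symmetric convex bodies $M_i$ with*
$$\sum_i\operatorname{vol}M_i\le K_N\,h(R+h)^{N-1}$$
*such that $v\in\bigcup_iM_i$ whenever $p\in L(h)$ and $p\pm v\in L$.*

*Proof* Put $L'=L+h\mathbb B$ and $M(p)=(L'-p)\cap(p-L')$. Choose a maximal family of points $p_i\in L(h)$ for which the sets $p_i+\frac12M(p_i)$ are disjoint. The family is finite, since $M(p_i)\supset h\mathbb B$.

Let $p\in L(h)$ and $v\in M(p)$. By maximality, $p+\frac12M(p)$ contains a point $p'=p_i+\frac12v_i$ with $v_i\in M(p_i)$. Then $p'\pm\frac12v\in L'$, and so
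$$p_i\pm\tfrac13v=\tfrac23\bigl(p'\pm\tfrac12v\bigr)+\tfrac13(p_i-v_i)\in L'.$$
Thus $v\in M_i:=3M(p_i)$.

Each $p_i$ is within $2h$ of a supporting hyperplane of $L'$. By the symmetry of $M(p_i)$, the set $p_i+\frac12M(p_i)$ is within $3h$ of that hyperplane. The points of $L'$ within $3h$ of its boundary have volume at most $3h$ times the surface area of $L'$. Since $L'\subset(R+h)\mathbb B$, the volume bound follows. □

## 3 Hölder continuity of the solution mappings for $(\mathrm{VOP}_T)$

We begin with an integral estimate for perturbations of rank one. Its constant does not depend on the space $X$.

**Theorem 3.1** *Let (VOP) be convex, with $\Phi\subset R\mathbb B$ and $|f|\le R$. Let $\ell\in X^*$ with $\|\ell\|\le1$, and put $f_a:=f+\ell(\cdot)a$ for $a\in\mathbb R^m$. Then*
$$\int_{|a|\le R}D^\ell_{f_a}(h,R)^{m+1}\,da\le Kh\qquad(h>0),\tag{3.1}$$
*where $K$ depends only on $m$, $|k|$ and $R$.*

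*Proof* The integrand is at most $(2R)^{m+1}$, so we may assume $h\le1$. The set
$$L:=\{(w,\ell(x)):x\in\Phi,\ f(x)\le w,\ |w|\le R+R^2\}\subset\mathbb R^{m+1}$$
is compact and convex, and does not depend on $a$. Apply Lemma 2.1 to $L$ with $|k|h$ in place of $h$.

Let $|a|\le R$, $|z|\le R$, $\operatorname{dep}_{f_a}(z)\le h$ and $x,x'\in\Phi_{f_a}(z)$. The points
$$(z-\ell(x)a,\ \ell(x))\qquad\text{and}\qquad(z-\ell(x')a,\ \ell(x'))$$
belong to $L$. They can be written as $p\pm v$, where $v=\frac12\ell(x-x')(-a,1)$.

The point $z-\operatorname{dep}_{f_a}(z)k$ lies on the boundary of the closed convex set $f_a(\Phi)+C$. Hence there is a unit vector $\lambda$ with
$$\langle\lambda,z\rangle\le\min_{f_a(\Phi)+C}\langle\lambda,\cdot\rangle+|k|h.$$
The map $(w,t)\mapsto w+ta$ sends $L$ into $f_a(\Phi)+C$ and sends $p$ to $z$. The functional $(w,t)\mapsto\langle\lambda,w+ta\rangle$ has norm at least one. It follows that $p\in L(|k|h)$, and hence $v\in\bigcup_iM_i$.

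Consequently $\bigcup_iM_i$ contains the set
$$\bigl\{t(-a,1):|a|\le R,\ 0<t<\tfrac12D^\ell_{f_a}(h,R)\bigr\}.$$
The volume of this set is the integral in (3.1) divided by $(m+1)2^{m+1}$. Lemma 2.1 completes the proof. □

The next lemma shows that a long section of small depth survives a relatively large perturbation. For the Pareto cone, it also shows that $n$ objectives suffice to detect such a section.

**Lemma 3.1** *Let (VOP) be convex, with $\Phi\subset R\mathbb B$ and $|f|\le R$. Suppose that $D_f(h,R)\ge r>0$, where $0<h\le1$. There is $R'$, depending only on $R$ and $|k|$, with the following properties.*

(i) *If $\|T\|\le h/r\le1$, then $D_{f+T}(3h,R')\ge r$.*

(ii) *If $X=\mathbb R^n$, $C=\mathbb R^m_+$ and $n<m$, then $D_{f_I}(2h,R')\ge r$ for some subfamily $f_I=(f_i)_{i\in I}$ of $n$ objectives.*

*Proof* We first make an observation about any convex problem with objective $g$. Let $x,x'\in\Phi_g(w)$ with $\|x-x'\|=r$, let $t=\operatorname{dep}_g(w)$, and let $x_0\in\Phi_g(w-tk)$. Suppose that
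$$t\le h'\max\{1,\|x-x_0\|/r\}.\tag{3.2}$$
Then some point of the segment $[w-tk,w]$ has depth at most $h'$ and a section of diameter at least $r$.

Indeed, if $\|x-x_0\|\le r$, take $w$ itself. Otherwise put $\theta=r/\|x-x_0\|$. The point $w-(1-\theta)tk$ has depth $\theta t\le h'$, and its section contains $x_0$ and $x_0+\theta(x-x_0)$. Moreover, $t\le|w|+\max|g|$, which gives the required bound $R'$ in both applications below.

Since sections are convex, there are $z$ and $x,x'\in\Phi_f(z)$ with $|z|\le R$, $\operatorname{dep}_f(z)\le h$ and $\|x-x'\|=r$.

(i) Take $g=f+T$ and $w=z+Tx+hk$. Then $x,x'\in\Phi_g(w)$. With $t$ and $x_0$ as above,
$$f(x_0)\le z-\bigl(t-h-(h/r)\|x-x_0\|\bigr)k.$$
Therefore $t\le2h+(h/r)\|x-x_0\|$, and (3.2) holds with $h'=3h$.

(ii) Let $\Pi$ be the hyperplane that bisects $[x,x']$ perpendicularly. The convex sets $\{v\in\Pi\cap\Phi:f_i(v)<z_i-h\}$, $1\le i\le m$, have empty intersection. By Helly's theorem in $\Pi$, some $n$ of them have empty intersection. Let $I$ be their index set, take $g=f_I$ and $w=z_I$, and choose $t$ and $x_0$ as above.

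After interchanging $x$ and $x'$ if necessary, the segment $[x,x_0]$ meets $\Pi$ at a point $v=(1-\theta)x+\theta x_0$. Here $\theta\|x-x_0\|\ge r/2$. Since $f_i(v)\le z_i-\theta t$ for all $i\in I$, we have $\theta t\le h$. Thus (3.2) holds with $h'=2h$. □

For $X=\mathbb R^n$, we put from now on
$$q:=\begin{cases}\min\{m,n\}&\text{if }C=\mathbb R^m_+,\\ m&\text{otherwise.}\end{cases}\tag{3.3}$$

**Theorem 3.2** *Let (VOP) be a convex problem in $\mathbb R^n$. Let $\beta>q+1$ and $\gamma=1/(\beta-1)$. There is a set $\mathcal E\subset\mathcal L(\mathbb R^n,\mathbb R^m)$ with*
$$\dim\mathcal E\le mn-1+q\gamma<mn$$
*such that $f+T$ has thin sections of order $\beta$ for every $T\notin\mathcal E$. For these $T$, all conclusions of Proposition 2.2 hold for $f+T$. In particular, SGDP of order $\beta$ holds, and*
$$H\bigl(S(f+T'),S(f+T)\bigr)+H\bigl(WS(f+T'),WS(f+T)\bigr)\le K_T\|T'-T\|^\gamma$$
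*whenever $\|T'-T\|\le1$. Almost every $T$ has these properties for all $\beta>q+1$ simultaneously.*

*Proof* Suppose first that $q=m$. We have $D_g\le\sum_{j=1}^nD_g^{\ell_j}$, where the $\ell_j$ are the coordinate functionals. Apply Theorem 3.1, with an enlarged radius, to the $j$th column of $T$ while the other columns are fixed. Fubini's theorem gives, for every $R$,
$$\int_{\|T\|\le R}D_{f+T}(h,R)^{m+1}\,dT\le K_Rh.\tag{3.4}$$

Put $r_j=2^{-j}$, $\delta_j=r_j^{\beta-1}$ and
$$\mathcal E_{j,R}:=\{T:\|T\|\le R,\ D_{f+T}(r_j^\beta,R)\ge r_j\},\qquad \mathcal E:=\bigcup_{R\in\mathbb N}\limsup_{j\to\infty}\mathcal E_{j,R}.$$
If $T\notin\mathcal E$ and $R\ge\|T\|$ is an integer, then $D_{f+T}(r_j^\beta,R)<r_j$ for all large $j$. Since $D_{f+T}$ is bounded and nondecreasing in both arguments, $f+T$ has thin sections of order $\beta$.

By Lemma 3.1(i), every $T'$ within $\delta_j$ of $\mathcal E_{j,R}$ satisfies $D_{f+T'}(3r_j^\beta,R')\ge r_j$, with $R'$ independent of $j$. By (3.4), the $\delta_j$-neighborhood of $\mathcal E_{j,R}$ has measure at most
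$$Kr_j^{\beta-m-1}=K\delta_j^{1-m\gamma}.$$
A maximal packing by balls of radius $\delta_j$ shows that $\mathcal E_{j,R}$ is covered by at most $K\delta_j^{-(mn-1+m\gamma)}$ balls of radius $2\delta_j$. For $s>mn-1+m\gamma$, the sum over all $j$ of the $s$th powers of these radii is finite. Hence $\limsup_j\mathcal E_{j,R}$ has $s$-dimensional Hausdorff measure zero. This proves the dimension bound.

Now let $C=\mathbb R^m_+$ and $q=n<m$. By Lemma 3.1(ii), $f+T$ has thin sections of order $\beta$ if all its subfamilies of $n$ objectives do. For each subfamily, the exceptional choices of the corresponding $n$ rows of $T$ have dimension at most $n^2-1+n\gamma$. The other rows add $(m-n)n$ dimensions, which gives the stated bound.

The last assertion follows by taking a sequence of orders decreasing to $q+1$. □

A special case is a quantitative form of the theorem of [11, 12].

**Corollary 3.1** *Let $\Phi\subset\mathbb R^n$ be compact and convex, and let $\beta>m+1$. For all $T\in\mathcal L(\mathbb R^n,\mathbb R^m)$ outside a set of dimension at most $mn-1+m/(\beta-1)$, we have*
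$$|x-x_0|\le K_T|Tx-Tx_0|^{1/\beta}$$
*whenever $x,x_0\in\Phi$ and $Tx_0$ is a boundary point of $T(\Phi)$.*

*Proof* Apply Theorem 3.2 to $f=0$ and to each of the $2^m$ orthants. A supporting functional at $Tx_0$ shows that $x_0$ is a weak solution for one of these orthants. Now use (2.3) with $h=|Tx-Tx_0|$. □

Since the constant in (3.1) is independent of $X$, the method also applies in infinite dimensions. The measure in the next proof is modeled on that of Hunt and Kaloshin [16].

**Theorem 3.3** *Let $\Phi$ be a compact convex subset of a Banach space $X$. Suppose that there are $K_0\ge1$, $\tau\ge0$ and linear operators $P_j:X\to X$, $j\ge1$, with*
$$\|P_j\|\le K_0,\qquad 1\le\operatorname{rank}P_j\le K_02^{j\tau},\qquad\sup_{x\in\Phi}\|x-P_jx\|\le2^{-j}.$$
*Then there is a compactly supported probability measure $\pi$ on the unit ball of $\mathcal L(X,\mathbb R^m)$ with the following property. For every convex problem on $\Phi$ and $\pi$-almost every $T$, the objective $f+T$ has thin sections of every order $\beta>m+1+(2m+1)\tau$.*

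*Proof* Let $N_j=\operatorname{rank}P_j$. An Auerbach basis of the range of $P_j$ provides functionals $\ell_{j1},\dots,\ell_{jN_j}$ of norm at most one with $\|P_jv\|\le K_0\sum_i|\ell_{ji}(v)|$. Therefore
$$D_g\le2^{1-j}+K_0\sum_iD_g^{\ell_{ji}}.$$
Let $\pi$ be the law of
$$T=\sum_{j\ge1}\frac1{2j^2N_j}\sum_{i=1}^{N_j}\ell_{ji}(\cdot)a_{ji},$$
where the $a_{ji}$ are independent and uniform in the unit ball of $\mathbb R^m$.

Fix $R$ and $\beta$. Conditioning on all coefficients except $a_{ji}$ and using Theorem 3.1, we obtain
$$\mathbb E\bigl[D^{\ell_{ji}}_{f+T}(h,R)^{m+1}\bigr]\le K(j^2N_j)^mh.$$
The inequalities of Minkowski and Markov give
$$\mathbb P\Bigl(\sum_iD^{\ell_{ji}}_{f+T}(2^{-j\beta},R)>2^{-j}\Bigr)\le Kj^{2m}N_j^{2m+1}2^{j(m+1-\beta)}.$$
The right side is summable. By the Borel–Cantelli lemma, almost surely $D_{f+T}(2^{-j\beta},R)\le(2+K_0)2^{-j}$ for all large $j$. Countably many values of $R$ and $\beta$ suffice. □

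For example, Fourier projections show that Theorem 3.3 applies with $\tau=d/s$ to closed convex subsets of $L^2(\mathbb T^d)$ that are bounded in the Sobolev space $H^s$, $s>0$.

## 4 Sharpness of the Hölder orders for $(\mathrm{VOP}_T)$

In this section $q$ is given by (3.3), and we assume $2\le q\le n$. For the Pareto cone this just means $m,n\ge2$.

**Theorem 4.1** *Let $2\le q\le n$. There are a convex problem in $\mathbb R^n$, with $f$ Lipschitz and $\Phi$ a $q$-dimensional cube, and an open neighborhood $\mathcal U$ of zero in $\mathcal L(\mathbb R^n,\mathbb R^m)$ such that the sets*
$$\mathcal N_\gamma:=\Bigl\{T\in\mathcal U:\limsup_{T'\to T}\frac{e(S(f+T'),WS(f+T))}{\|T'-T\|^\gamma}=\infty\Bigr\}$$
*satisfy the following:*

(i) *$\mathcal N_\gamma=\mathcal U$ for every $\gamma>1/q$;*

(ii) *$\mathcal N_{1/q}$ has full measure in $\mathcal U$;*

(iii) *$\dim\mathcal N_\gamma=mn-1+q\gamma$ for every $\gamma\in(0,1/q)$.*

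*At each $T\in\mathcal N_\gamma$, neither $S$ nor $WS$ is upper Hölder of order $\gamma$, and SGDP of order $1+1/\gamma$ fails on both solution sets.*

The objective will be built from one convex function on $\mathbb R^q$. Let $\Sigma$ be the unit sphere of $\mathbb R^q$ and $\sigma$ its rotation-invariant probability measure. Let $\nu$ be the product of $\sigma$ and Lebesgue measure on $\Sigma\times\mathbb R$.

**Definition 4.1** Let $F:\mathbb R^q\to\mathbb R$ be convex and let $U$ be open. A pair $(u,y)\in\Sigma\times\mathbb R$ is *$(r,\delta)$-grazing* for $F$ in $U$ if there is a ball $s+r\mathbb B\subset U$ such that
$$\langle\xi,u\rangle<y\ \text{ for all }\xi\in\partial F(s+r\mathbb B),\qquad \langle\xi,u\rangle>y-\delta\ \text{ for some }\xi\in\partial F(s).$$
We denote by $G(F,U,c)$ the open set of pairs that are $(r,cr^q)$-grazing for some $r>0$.

Let $Q=(-\frac12,\frac12)^q$. For a Lipschitz convex function $\psi:\mathbb R^q\to\mathbb R$, put
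$$\mu(\psi):=\nu(G(\psi,Q,1)),\qquad\Lambda:=1+\operatorname{Lip}\psi.$$
Note that $|y|\le\Lambda$ on $G(\psi,Q,1)$.

The next lemma is the reason for the failure at the critical order. A cone produces grazing pairs of its own, yet almost all of its surface remains available for smaller copies of a given function. We control the overlaps by a pairwise intersection estimate of the kind used by Córdoba [17].

**Lemma 4.1** *For $q\ge2$, the numbers $\mu(\psi)$ are unbounded.*

*Proof* Put $\eta=8^{-q-1}$. Given $\psi$, we construct a Lipschitz convex function for which $\mu$ is at least $\mu(\psi)+\eta$. We may assume $\psi(0)=0$. Fix $\theta\in(0,1)$ with $(1-\theta^q)\mu(\psi)\le\eta$. We shall choose a small $\kappa>0$, and then a small $\rho>0$ with $1/\rho\in\mathbb N$. Put $c=\kappa/\eta$.

Let $V$ be a finite $\kappa$-net of $\Sigma$, and define
$$P(s):=\max_{v\in V}\langle v,s\rangle,\qquad\varphi(s):=P(s)+\tfrac\kappa2|s|^2.$$
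Then $\partial P(s)\subset s/|s|+\kappa\mathbb B$ for $s\ne0$. Divide $Q$ into grid cubes $s_i+\rho Q$, choose $\xi_i\in\partial\varphi(s_i)$, and put
$$\psi_i(s):=\varphi(s_i)+\langle\xi_i,s-s_i\rangle+c(\theta\rho)^{q+1}\psi\Bigl(\frac{s-s_i}{\theta\rho}\Bigr),\qquad\tilde\psi:=\max_i\psi_i.$$
The function $\tilde\psi$ is convex and Lipschitz. The last term of $\psi_i(s)$ has absolute value at most $c\Lambda\rho^q|s-s_i|$.

*Step 1: the contribution of the cone.* As $\rho\to0$, we have $\tilde\psi\to\varphi$ uniformly on $Q$. By [18, Theorem 24.5] and compactness, for small $\rho$,
$$\partial\tilde\psi(s)\subset s/|s|+2\kappa\mathbb B\qquad\bigl(\tfrac18\le|s|\le\tfrac38\bigr).$$
Using the balls $\frac14u+\frac18\mathbb B$ and the identity $c8^{-q}=8\kappa$, we obtain
$$G_0:=\Sigma\times(1+2\kappa,1+6\kappa)\subset G(\tilde\psi,Q,c),\qquad\nu(G_0)=4\eta c.$$

*Step 2: the contribution of the copies.* Call $i$ *regular* if $P$ is affine on $s_i+\rho Q$. The total volume of the regular cubes tends to one as $\rho\to0$.

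Let $i$ be regular, $s\in s_i+\theta\rho Q$ and $j\ne i$. Comparing coordinates gives
$$|s-s_j|^2-|s-s_i|^2\ge(1-\theta)|s_i-s_j|^2.$$
The affine part of $\psi_j(s)$ is at most $\varphi(s)-\frac\kappa2|s-s_j|^2$, and the corresponding relation for $i$ is an equality. Hence
$$\psi_i(s)-\psi_j(s)\ge\tfrac\kappa2(1-\theta)|s_i-s_j|^2-c\Lambda\rho^q(1+\sqrt q)|s_i-s_j|.$$
This is positive for small $\rho$, because $|s_i-s_j|\ge\rho$ and $q\ge2$. Thus $\tilde\psi=\psi_i$ on $s_i+\theta\rho Q$. By scaling, $G(\tilde\psi,Q,c)$ contains
$$G_i:=\{(u,\langle\xi_i,u\rangle+c(\theta\rho)^qy):(u,y)\in G(\psi,Q,1)\}.$$
We have $\nu(G_i)=c(\theta\rho)^q\mu(\psi)$. For small $\rho$, these measures sum over the regular indices to at least $c(\mu(\psi)-2\eta)$.

*Step 3: overlaps.* All indices in this step are regular. The set $G_i$ lies in the band $|y-\langle\xi_i,u\rangle|\le\Lambda c\rho^q$. We may assume $\Lambda c\rho^q\le\kappa$.

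If $(u,y)\in G_0\cap G_i$, then $\langle\xi_i,u\rangle\ge1$, whereas $|\xi_i|\le1+\kappa\sqrt q$. So $u$ lies in a spherical cap whose measure tends to zero with $\kappa$. It follows that $\sum_i\nu(G_0\cap G_i)=o(c)$ as $\kappa\to0$, uniformly in the admissible $\rho$.

For $q\ge2$ we have $\sigma\{u:|\langle v,u\rangle|\le t\}\le Kt/|v|$. Consequently
$$\nu(G_i\cap G_j)\le K\frac{(\Lambda c\rho^q)^2}{|\xi_i-\xi_j|}\qquad(i\ne j).$$
The monotonicity of $\partial P$ gives
$$|\xi_i-\xi_j|\ge\max\{\kappa|s_i-s_j|,\ |\nabla P(s_i)-\nabla P(s_j)|\}.$$
Since $\nabla P$ is constant on each regular cube, we get
$$\sum_{i\ne j}\nu(G_i\cap G_j)\le K\Lambda^2c\iint_{Q\times Q}\min\Bigl\{\frac1{|s-s'|},\frac{\kappa}{|\nabla P(s)-\nabla P(s')|}\Bigr\}\,ds\,ds',$$
where $K$ depends only on $q$. The function $1/|s-s'|$ is integrable. Moreover, $\nabla P(s)-\nabla P(s')$ is within $2\kappa$ of $s/|s|-s'/|s'|$, which is nonzero almost everywhere. By dominated convergence, the integral tends to zero with $\kappa$.

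Choose $\kappa$ so that the measures of all pairwise overlaps sum to at most $\eta c$, and then choose $\rho$ as required above. Bonferroni's inequality yields
$$\mu(\tilde\psi/c)=c^{-1}\nu(G(\tilde\psi,Q,c))\ge4\eta+(\mu(\psi)-2\eta)-\eta=\mu(\psi)+\eta.\qquad\square$$

**Lemma 4.2** *Let $q\ge2$, $U=(-4q,4q)^q$ and $u_0=(1,\dots,1)/\sqrt q$. There are a convex function $F:\mathbb R^q\to\mathbb R$ and a neighborhood $\Sigma_0$ of $u_0$ in $\Sigma$ with the following properties.*

(a) *Almost every $(u,y)\in\Sigma_0\times[-1,1]$ belongs to $G(F,U,c)$ for all $c>0$.*

(b) *There are positive numbers $r_j\to0$ and $\varepsilon_j$, with $\log\varepsilon_j/\log r_j\to q$, and finite sets $\Xi_j\subset\mathbb R^q$ such that:*

- *for each $\xi\in\Xi_j$, the function $F$ is affine with gradient $\xi$ on a neighborhood of some closed ball of radius $r_j$ in $U$;*
- *for each $u\in\Sigma_0$, the set $\{\langle\xi,u\rangle:\xi\in\Xi_j\}$ meets every open subinterval of $[-1,1]$ of length $\varepsilon_j$.*

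*Proof* We modify $F_0(s)=\frac12|s|^2$ separately in the disjoint boxes
$$A_j:=(-4q,4q)\times(2^{-j},2^{1-j})\times(0,1)^{q-2},\qquad j\ge1.$$

*Step 1: random centers.* Fix $j$. Consider the cubes of a grid of small side $\rho$ that lie in $A_j$, and denote their centers by $s_i$. Choose independent points $\xi_i$, uniform in $s_i+\frac34\rho Q$. Let $p_{i,u}$ be the density of $\langle\xi_i,u\rangle$. We claim that, for a fixed small $\Sigma_0$, there is $b_j>0$ such that
$$\sum_ip_{i,u}(y)\ge b_j\rho^{-q}\qquad(u\in\Sigma_0,\ |y|\le2)\tag{4.1}$$
for all small $\rho$.

Along each column of cubes parallel to the first axis, $\langle s_i,u\rangle$ runs through an interval containing $[-2,2]$ in steps of $\rho u_1$. So the column contains an index $i$ with $y=\langle s_i,u\rangle+t\rho$ and $|t|\le u_1/2$. For $u=u_0$ we have $\|tu\|_\infty\le1/(2q)\le1/4$. Hence $\|tu\|_\infty\le5/16$ for $u$ near $u_0$.

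The hyperplane $\langle\cdot,u\rangle=y$ therefore meets $s_i+\frac34\rho Q$ in a set containing an open $(q-1)$-dimensional ball of radius $\rho/16$. Thus $p_{i,u}(y)$ is at least a constant multiple of $1/\rho$. The number of columns is at least a constant multiple of $2^{-j}\rho^{1-q}$, and (4.1) follows.

*Step 2: insertion.* Let $\psi$ be Lipschitz and convex with $\psi(0)=0$. Let $0<c\le1$ and $\omega=\rho/(10\sqrt q)$. Choose independent uniform rotations $O_i$, independent also of the centers, and put
$$g_i(s):=F_0(s)-\tfrac12|s-\xi_i|^2+\frac{\rho^2}{200}+c\,\omega^{q+1}\psi\Bigl(\frac{O_i^{-1}(s-\xi_i)}{\omega}\Bigr).$$
This function is convex, since its first two terms sum to an affine function. Its last term is bounded in absolute value by $\Lambda\rho^q|s-\xi_i|$. For small $\rho$, it follows that
$$g_i(s)>F_0(s)\ \text{ if }|s-\xi_i|\le\rho/20,\qquad g_i(s)<F_0(s)\ \text{ if }|s-\xi_i|\ge\rho/9.$$
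The ball $\xi_i+\frac\rho9\mathbb B$ lies inside its grid cube. Hence $F_j:=\max\{F_0,\max_ig_i\}$ equals $g_i$ on $\xi_i+\frac\rho{20}\mathbb B$ and equals $F_0$ outside $A_j$. Once the parameters have been chosen for every $j$, the function $F:=\sup_jF_j$ is finite and convex, and equals $F_j$ on $A_j$.

*Step 3: even $j$.* Take $c=1/j$ and fix $(u,y)\in\Sigma_0\times[-1,1]$. This pair belongs to $G(F_j,A_j,c)$ if one of the independent events
$$\Bigl(O_i^{-1}u,\ \frac{y-\langle\xi_i,u\rangle}{c\,\omega^q}\Bigr)\in G(\psi,Q,1)$$
occurs. When $\Lambda\omega^q\le1$, estimate (4.1) shows that the sum of their probabilities is
$$c\,\omega^q\int_{G(\psi,Q,1)}\sum_ip_{i,u}(y-c\,\omega^qt)\,d\nu(v,t)\ \ge\ \frac{b_j\,\mu(\psi)}{j(10\sqrt q)^q}.$$
By Lemma 4.1, choose $\psi$ so that the right side is at least $j$, and then choose $\rho$ small. The probability that none of the events occurs is at most $\exp(-j)$.

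By Fubini's theorem, some realization leaves a subset of $\Sigma_0\times[-1,1]$ of measure at most $2\exp(-j)$ outside $G(F_j,A_j,1/j)$. Fix such a realization for each even $j$. The Borel–Cantelli lemma gives (a).

*Step 4: odd $j$.* Take $\psi=0$, $r_j=\rho/40$ and $\varepsilon_j=\rho^{q-1/j}$. Fix $u\in\Sigma_0$ and an interval in $[-2,2]$ of length $\varepsilon_j/4$. By (4.1), all the numbers $\langle\xi_i,u\rangle$ miss this interval with probability at most $\exp(-b_j\rho^{-1/j}/4)$.

Let the interval range over a grid of step $\varepsilon_j/4$, and let $u$ range over an $\varepsilon_j/(40q)$-net of $\Sigma_0$. The number of pairs is bounded by a power of $1/\rho$. So for a sufficiently small $\rho\le2^{-j}$, some realization has no miss. Let $\Xi_j$ be its set of centers. Since $|\xi_i|\le5q$, passing from the net to an arbitrary $u\in\Sigma_0$ changes each $\langle\xi_i,u\rangle$ by at most $\varepsilon_j/8$. This gives (b), after renumbering the odd indices. □

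*Proof of Theorem 4.1* The last assertion follows from $S\subset WS$ and Proposition 2.1. We prove (i)–(iii) first for $m=n=q$.

*Step 1: the problem.* Take $F$, $U$ and $\Sigma_0$ from Lemma 4.2, and let $\Phi=\overline U$. Let $R_0$ bound the subgradients of $F$ on $\Phi$. Fix $\lambda_0\in\Delta^\circ$, and choose a matrix $B_0$ with kernel $\mathbb Ru_0$ and range $\lambda_0^\perp$.

The map $-B_0^\top$ sends the affine hull of $\Delta$ bijectively onto $u_0^\perp$ and sends $\lambda_0$ to zero. After multiplying $B_0$ by a large number, we have $-B_0^\top\Delta^\circ\supset u_0^\perp\cap(R_0+2)\mathbb B$. Define
$$f(s):=F(s)k+B_0s.$$

Near $B_0$, the singular matrices form a smooth hypersurface $\mathcal M$. Each $B\in\mathcal M$ has a unit kernel vector $u=u(B)$ near $u_0$, and $B\mapsto u(B)$ is a submersion into $\Sigma$. Since $k$ is not in the range of $B_0$, the matrix $ku_0^\top$ is transversal to $\mathcal M$. Hence the formula
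$$A:=B_0+T=B-y\,ku^\top$$
defines smooth coordinates $(B,y)\in\mathcal M_0\times J$ on a neighborhood $\mathcal U$ of $T=0$. Here $\mathcal M_0$ is open in $\mathcal M$ and $J\subset(-\frac12,\frac12)$ is an open interval.

We have $Au=-yk$. Shrinking the neighborhood, we may assume that $u\in\Sigma_0$ and
$$\{\xi:\langle\xi,u\rangle=y,\ |\xi|\le R_0+1\}\subset-A^\top\Delta^\circ,\qquad -A^\top\Delta\subset\{\xi:\langle\xi,u\rangle=y\}.\tag{4.2}$$

*Step 2: grazing forces a displacement of the solution set.* Suppose that the pair $(u,y)$ associated with $T$ is $(r,\delta)$-grazing for $F$ in $U$, with $\delta\le1$. We claim that some $T'$ satisfies
$$0<\|T'-T\|\le|k|\delta,\qquad e\bigl(S(f+T'),WS(f+T)\bigr)\ge r.\tag{4.3}$$

Take $s$ and $\xi\in\partial F(s)$ as in Definition 4.1. At every point of $WS(f+T)\cap U$, the function $F$ has a subgradient in $-A^\top\Delta$. By (4.2), the ball $s+r\mathbb B$ therefore misses $WS(f+T)$.

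Put $t=y-\langle\xi,u\rangle\in(0,\delta)$. By (4.2), $\xi+tu=-A^\top\lambda$ for some $\lambda\in\Delta^\circ$. For $T'=T+t\,ku^\top$ we have
$$\langle\lambda,(f+T')(\cdot)\rangle=F-\langle\xi,\cdot\rangle.$$
This function is minimized at $s$. Thus $s\in S(f+T')$, which proves (4.3).

*Step 3: assertions (i) and (ii).* By Lemma 4.2(b), every $(u,y)\in\Sigma_0\times J$ is $(r_j,\varepsilon_j)$-grazing for large $j$. If $\gamma>1/q$, then $r_j/\varepsilon_j^\gamma\to\infty$. So (4.3) gives (i).

The map $T\mapsto(u,y)$ is a submersion. By Lemma 4.2(a), for almost every $T\in\mathcal U$ and every small $c>0$, relation (4.3) holds for some $r\le4q$ with $\delta=cr^q$. As $c\to0$, we have $\delta\to0$ and $r/\delta^{1/q}=c^{-1/q}\to\infty$. This gives (ii).

*Step 4: assertion (iii).* The upper bound follows from Theorem 3.2. For the lower bound we use two known results.

- *Mass transference* [19, Theorem 2], applied on an interval. Let $I_i$ be intervals with radii $t_i\to0$, and let $0<\alpha<1$. If every point of an interval $J$ lies in infinitely many of the concentric intervals with radii $t_i^\alpha$, then $\dim(J\cap\limsup_iI_i)\ge\alpha$.
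- *Slicing* [20, 2.10.25]. If all the fibers of a set $E\subset\mathbb R^N\times\mathbb R$ over a nonempty open subset of $\mathbb R^N$ have dimension at least $\alpha$, then $\dim E\ge N+\alpha$.

Fix $0<\gamma'<\gamma$ and $0<\alpha<q\gamma'$, and put $\delta_j=r_j^{1/\gamma'}$. For a fixed $B\in\mathcal M_0$, consider the intervals
$$\bigl(\langle\xi,u\rangle,\ \langle\xi,u\rangle+\delta_j\bigr),\qquad\xi\in\Xi_j,\ j\ge1.$$
For large $j$ we have $(\delta_j/2)^\alpha>\varepsilon_j+\delta_j$, so the enlarged intervals of level $j$ cover $J$. Hence the points $y\in J$ that lie in infinitely many of the original intervals form a set of dimension at least $\alpha$.

For each such $y$, the pair $(u,y)$ is $(r_j,\delta_j)$-grazing for infinitely many $j$. Since $r_j/\delta_j^\gamma\to\infty$, the corresponding $T$ belongs to $\mathcal N_\gamma$. Slicing gives $\dim\mathcal N_\gamma\ge mn-1+\alpha$. Letting $\gamma'\to\gamma$ and $\alpha\to q\gamma$ proves (iii).

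*Step 5: the other dimensions.* If $q=m<n$, use the feasible set $\Phi\times\{0\}$. The additional columns of $T$ have no effect on the problem.

If $C=\mathbb R^m_+$ and $q=n<m$, start with the example for $q$ objectives and append $m-q$ copies of $F-\langle u_0,\cdot\rangle$. The components of $f+T$ then have the form $F-\langle v_i,\cdot\rangle$. Define $(u,y)$ from the first $q$ rows of $T$. For small $T$, we have $\langle v_i,u\rangle=y$ for $i\le q$ and $\langle v_i,u\rangle>y$ for $i>q$. So the ball in Step 2 still misses $WS(f+T)$.

The point $\xi+tu$ lies in the relative interior of the facet $\operatorname{conv}\{v_1,\dots,v_q\}$ of the polytope $\operatorname{conv}\{v_1,\dots,v_m\}$. Increase $t$ slightly, keeping $t<\delta$. Then $\xi+tu$ is interior to the polytope, so it is a convex combination of the $v_i$ with all weights positive. Thus (4.3) remains valid.

In both cases, Steps 3 and 4 apply with the additional entries of $T$ as free coordinates. □

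Theorems 3.2 and 4.1 together give the following characterization.

**Corollary 4.1** *Let $C=\mathbb R^m_+$, $m,n\ge2$ and $\beta,\gamma>0$. Consider all problems with continuous convex objectives on compact convex subsets of $\mathbb R^n$.*

(i) *Every such problem satisfies SGDP of order $\beta$ after almost every linear perturbation if and only if $\beta>\min\{m,n\}+1$.*

(ii) *The solution mapping of every such problem is upper Hölder of order $\gamma$ at almost every linear perturbation if and only if $\gamma<1/\min\{m,n\}$.*

*Proof* Sufficiency is Theorem 3.2. Necessity follows from Theorem 4.1(ii), because SGDP on a bounded set implies SGDP of every larger order, and upper Hölder continuity implies that of every smaller order. □

**Remark 4.1** Three questions are not settled here. The first is the optimal order for cones other than $\mathbb R^m_+$ when $n<m$. The second is the optimal dependence on $\tau$ in Theorem 3.3. The third is whether the critical order $q+1$, which can fail almost everywhere near zero, always holds for a dense set of perturbations.
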